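# PROPAGATION OF DEGREES OF BELIEF: THE THREE POSSIBLE CALCULI

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

This paper determines the rules for combining numerical degrees of belief that can be carried out by local computation in qualitative Markov trees. Shenoy, Shafer and Mellouli[1] extended the propagation scheme of Pearl[2] from probabilities to belief functions. We keep their scheme, but we leave the rule of combination unknown, and we ask of a message only that it be a monotone set function in which degree one means certainty. We assume that the rule is commutative and associative, that it agrees with logic on categorical evidence, and that nested propositions may be given any nondecreasing degrees. We prove that, after an increasing change of scale, exactly three rules remain:

1. Dempster's rule, acting on belief functions (Shafer[3]).
2. The rule of Spohn[4] and Shenoy[5], acting on consonant belief functions.
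3. A rule that conditions on whatever is certain and then applies the formula $a+b-ab$ of Shortliffe and Buchanan[6] to each proposition separately.

The third rule gives no support to the conjunction of two independent uncertain beliefs. So any calculus that can chain such beliefs and can be propagated locally is a calculus of belief functions.

No probability, linearity or continuity is assumed. The nonnegativity of the masses, their multiplication, and the renormalization after conflict are all conclusions. In particular, among calculi of superadditive degrees of belief that include the probability measures, Dempster's rule on belief functions is the only one, even without a change of scale. In this sense the extension of Pearl's scheme in [1] is unique and cannot be carried further.

Shenoy and Shafer[7] gave axioms that suffice for local computation. Our question is which numerical models such axioms have. Dempster's rule has been characterized by Dubois and Prade[8], Smets[9], Klawonn and Schwecke[10], Klawonn and Smets[11], and Wilson[12]. These authors begin with belief functions or with the probabilities underlying them. Smets[13] derives belief functions themselves, from requirements that take mixtures of belief states as given. Our theorem is closer in kind to that of Cox[14], in which the numerical scale must be constructed.

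Several tools are borrowed. We use the classical representation of associative operations (Aczél[15]; Klement, Mesiar and Pap[16]), an argument of Bohnenblust[17] about homogeneous operations, and the decomposition into simple support functions of Shafer[3] and Smets[18]. Hendon et al.[19] studied the product of set functions obtained by multiplying masses, which need not be monotone when some masses are negative. Related obstructions to products are studied by Bérczi et al.[20]. We prove and use a stronger fact about this product: any negative mass makes some power of the set function negative.

Section II states the axioms and describes the three calculi. Section III derives Dempster's rule of conditioning, and Section IV finds the possible ways of conjoining independent beliefs. The classification is Theorem 5.2 in Section V.

## II. Calculi of Evidence

A *frame* is a finite nonempty set. An *assessment* on a frame $X$ is a function $f$ from the subsets of $X$ to $[0,1]$ such that $f(\emptyset)=0$, $f(X)=1$, $f(A)\le f(B)$ whenever $A\subseteq B$, and

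$$f(A\cap B)=f(B)\quad\text{whenever } f(A)=1. \tag{2.1}$$

Every lower envelope of probability measures is an assessment. By (2.1) there is a smallest set of degree one, the *core* $D_f$. We call $1-f(A)$ the *doubt* of $A$.

The *masses* $m_f(A)$ are the real numbers determined by $f(B)=\sum_{A\subseteq B}m_f(A)$. An assessment is a *belief function* if its masses are nonnegative. It is *consonant* if $f(A\cap B)=\min(f(A),f(B))$ for all $A$ and $B$. A consonant assessment is determined by its *contour* $\pi_f(x)=1-f(X-\{x\})$, since $1-f(B)=\max_{x\notin B}\pi_f(x)$ for $B\ne X$. Any nondecreasing degrees can be given to a chain of nonempty proper subsets by a consonant assessment.

Two kinds of consonant assessment will recur. For $A\ne\emptyset$, the *categorical* assessment $1_A$ gives degree one to the supersets of $A$ and zero to other sets. We call $1_X$ *vacuous*. For $\emptyset\ne A\ne X$, the *simple support function* $s^A_a$ gives degree $a$ to the supersets of $A$ other than $X$, and zero to sets not containing $A$.

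A map $\rho$ from $X$ onto $Y$ identifies $Y$ with a partition of $X$. The *coarsening* of an assessment $f$ on $X$ and the *vacuous extension* of an assessment $g$ on $Y$ are

$$\rho_*f(B)=f(\rho^{-1}B),\qquad \rho^*g(A)=g\{y\mid \rho^{-1}(y)\subseteq A\}.$$

These are the operations of [1]. The results are assessments, with cores $\rho(D_f)$ and $\rho^{-1}(D_g)$. We write $g^\uparrow$ for a vacuous extension along an evident coordinate map.

A *calculus* assigns to each frame $X$ a set $V(X)$ of assessments, and to each pair $f,g\in V(X)$ whose cores meet a combination $f\otimes g\in V(X)$. It must satisfy the following axioms, in which an equation is required only when all its terms are defined.

**A1 (Range).** The sets $V(X)$ contain the consonant assessments and are closed under coarsening and vacuous extension.

**A2 (Combination).** The rule $\otimes$ is commutative and associative, $f\otimes 1_X=f$, and $1_A\otimes 1_B=1_{A\cap B}$.

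**A3 (Local computation).** For every onto map $\rho$,

$$\rho^*(g\otimes h)=\rho^*g\otimes\rho^*h,\qquad \rho_*(f\otimes\rho^*g)=\rho_*f\otimes g.$$

In each equation of A3, one side is defined exactly when the other is. The first equation lets a processor combine evidence on its own partition. The second says that the scheme of [1] gives the right answer in a tree with just two nodes, $X$ and $Y$. So A3 is necessary for the scheme to work.

If $\varphi$ is an increasing bijection of $[0,1]$, then replacing every $f$ by $\varphi\circ f$, and transporting the rule accordingly, turns a calculus into a calculus. We call this *rescaling*.

When $D$ meets $D_f$, *Dempster's rule of conditioning* defines an assessment $f|D$, with core $D\cap D_f$, by

$$1-(f|D)(B)=\frac{1-f(B\cup D^c)}{1-f(D^c)}. \tag{2.2}$$

In terms of the *weights* $\kappa_f=-\log(1-f)$, this reads $\kappa_{f|D}(B)=\kappa_f(B\cup D^c)-\kappa_f(D^c)$.

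The three rules are as follows.

*Dempster's rule* acts on belief functions. It gives each nonempty $C$ a mass proportional to $\sum_{A\cap B=C}m_f(A)m_g(B)$.

*Spohn's rule* acts on consonant assessments. The contour of the combination is $\pi_f\pi_g$ divided by its maximum.

The *pointwise rule* acts on all assessments. With $D=D_f\cap D_g$, it gives $B$ the degree $a+b-ab$, where $a=(f|D)(B)$ and $b=(g|D)(B)$. Equivalently,

$$\kappa_{f\otimes g}=\kappa_{f|D}+\kappa_{g|D}. \tag{2.3}$$

**Theorem 2.1.** Each of these rules defines a calculus. For each of them, the scheme of [1] is correct in every qualitative Markov tree, provided the cores of the assessments being combined have a common point.

**Proof:** For Dempster's rule this is contained in [1] and [3]. For the other two rules A1 is clear. For Spohn's rule, coarsening maximizes a contour over the fibers of $\rho$, and vacuous extension composes it with $\rho$. This gives A2 and A3.

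For the pointwise rule, conditioning is additive in the weights, and $(f|D)|D'=f|(D\cap D')$. This gives associativity, and the rest of A2 is immediate. Up to a constant independent of $B$, the weight of $B$ in (2.3) is $\kappa_f(B\cup D_g^c)+\kappa_g(B\cup D_f^c)$. So A3 follows from the identities

$$\{y\mid\rho^{-1}(y)\subseteq A\cup\rho^{-1}B\}=\{y\mid\rho^{-1}(y)\subseteq A\}\cup B,\qquad \{y\mid\rho^{-1}(y)\subseteq D_f^c\}=\rho(D_f)^c.$$

In all three calculi the core of a combination is the intersection of the cores, so the combinations in the scheme are defined. It remains to check Theorems 3.1 and 3.2 of [1], on which its correctness rests. We use the notation of that paper.

Let $f_1,f_2$ be carried by partitions $\wp_1,\wp_2$ that are qualitatively independent given $\wp$, and put $\wp'=\wp\wedge\wp_2$. A block of $\wp_1$ that meets a block of $\wp$ meets every block of $\wp'$ inside it. Hence $(f_1)_{\wp'}$ is the vacuous extension of $(f_1)_\wp$. Coarsening to $\wp_2$ gives Theorem 3.2 of [1]. Applying A3 first for $\wp'$ and then for $\wp$ gives $(f_1\otimes f_2)_\wp=(f_1)_\wp\otimes(f_2)_\wp$, which is Theorem 3.1 of [1]. Q.E.D.

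From now on we fix an arbitrary calculus. The assessments we combine are understood to belong to it.

## III. Independent Products and Conditioning

The *product* of $f\in V(X)$ and $g\in V(Y)$ is $f\times g=f^\uparrow\otimes g^\uparrow\in V(X\times Y)$. It is always defined. By A2 and A3 it is commutative and associative, and its coarsenings to $X$ and $Y$ are $f$ and $g$.

A *compatibility relation* $\Gamma$ from $X$ to $X'$ assigns to each $x$ a nonempty set $\Gamma(x)\subseteq X'$, and these sets must cover $X'$. The *projection* of $f$ is

$$\Gamma f(B)=f\{x\mid\Gamma(x)\subseteq B\}.$$

It is obtained by extending $f$ vacuously to the graph of $\Gamma$ and then coarsening to $X'$. So it belongs to $V(X')$.

**Lemma 3.1.** For $C\subseteq X'\times Y$,

$$(\Gamma f\times g)(C)=(f\times g)\{(x,y)\mid\Gamma(x)\times\{y\}\subseteq C\}.$$

**Proof:** The first equation of A3 shows that multiplying by $g$ commutes with vacuous extension of the other factor. The second shows the same for coarsening. Q.E.D.

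Write $s_a$ for the simple support function $s_a^{\{1\}}$ on $\{0,1\}$. Let $T(a,b)$ be the degree that $s_a\times s_b$ gives to "both coordinates are 1," and let $S(a,b)$ be the degree it gives to "at least one coordinate is 1." Since $s_0$ is vacuous and $s_1$ is categorical, $S(a,0)=a$ and $S(a,1)=1$, and (2.1) gives $T(a,1)=a$. In general,

$$(f\times g)(A\times B)=T(f(A),g(B)),\qquad (f\times g)\big((A\times Y)\cup(X\times B)\big)=S(f(A),g(B)). \tag{3.1}$$

To see this when $A$ and $B$ are proper subsets, let $\Gamma(x)$ be $\{1\}$ on $A$ and $\{0,1\}$ elsewhere. Then $\Gamma f=s_{f(A)}$. Do the same for $g$, and apply Lemma 3.1 to both factors. The cases $A=X$ and $B=Y$ follow from the boundary values just noted.

By (3.1), $T$ and $S$ are commutative and associative. They are nondecreasing, because by A1 any degrees $a\le a'$ belong to some pair of nested sets.

We will often use one further relation. Given $E\subseteq F\subsetneq X$, the *chain relation* $\Lambda$ from $X$ to $Z=\{0,1,2\}$ takes the value $\{2\}$ on $E$, the value $\{1,2\}$ on $F-E$, and the value $Z$ elsewhere. The projection $\Lambda f$ depends only on the two numbers $f(E)$ and $f(F)$.

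For $R\subseteq X\times W$, write $R_x=\{w\mid(x,w)\in R\}$.

**Lemma 3.2.** If $f\in V(X)$ and every $R_x$ is nonempty, then $(f^\uparrow\otimes 1_R)(C)=f\{x\mid R_x\subseteq C_x\}$.

**Proof:** First let $W=\{0,1\}$ and $R=X\times\{1\}$. The combination is then $f\times s_1$, which gives degree one to $R$. Put $A=\{x\mid(x,1)\in C\}$. By (2.1), the degree of $C$ equals that of $A\times\{0,1\}$, which is $f(A)$.

In general, put $R'=R\times\{1\}\subseteq X\times W\times\{0,1\}$. Let $\rho$ send $(x,w,i)$ to $(x,1)$ if this point lies in $R'$, and to $(x,0)$ otherwise. This map is onto $X\times\{0,1\}$, so $f^\uparrow\otimes 1_{R'}=\rho^*(f\times s_1)$ by A3. By the first case, this assessment gives $C\times\{0,1\}$ the degree $f\{x\mid R_x\subseteq C_x\}$. By A3 again, its coarsening to $X\times W$ is $f^\uparrow\otimes 1_R$. Q.E.D.

Next we let the categorical evidence conflict with $f$.

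**Lemma 3.3.** There is a function $\nu(a,b)$, defined for $0\le a\le b\le 1$ and $a<1$, such that

$$(f\otimes 1_{K^c})(A)=\nu\big(f(K),f(A\cup K)\big)\quad\text{whenever } f(K)<1. \tag{3.2}$$

Moreover,

$$\nu(a,S(a,u))=u\quad\text{for } a<1 \text{ and } 0\le u\le 1. \tag{3.3}$$

**Proof:** Put $e=f\otimes 1_{K^c}$. Let $Q\subseteq X\times\{0,1\}$ have $Q_x=\{1\}$ on $A$ and $Q_x=\{0,1\}$ elsewhere, and let $R=Q\cap(K^c\times\{0,1\})$. By A2 and A3, $f^\uparrow\otimes 1_R=e^\uparrow\otimes 1_Q$. So Lemma 3.2 gives

$$e(A)=(f^\uparrow\otimes 1_R)(X\times\{1\}).$$

If $A\cup K=X$, then replacing $A$ by $X$ does not change $R$, and therefore $e(A)=1$.

Otherwise let $\Lambda$ be the chain relation for $K\subseteq A\cup K$, and let $G\subseteq X\times Z$ be its graph. Define $R'\subseteq Z\times\{0,1\}$ by $R'_2=\emptyset$, $R'_1=\{1\}$ and $R'_0=\{0,1\}$. Then $R_x=\bigcup_{z\in\Lambda(x)}R'_z$. On $G\times\{0,1\}$, combine the vacuous extensions of $f$ and $1_{R'}$. By A3, the result coarsens to $f^\uparrow\otimes 1_R$ on $X\times\{0,1\}$, and to $(\Lambda f)^\uparrow\otimes 1_{R'}$ on $Z\times\{0,1\}$. These two coarsenings give the same degree to "the last coordinate is 1." Hence $e(A)$ depends only on $\Lambda f$, that is, on $f(K)$ and $f(A\cup K)$. This defines $\nu$, and by A1 it is defined for all the stated pairs.

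Now take $f=s_a\times s_u$. Let $K$ say that the first coordinate is 1, and let $A$ say that the second is 1. Then $f\otimes 1_{K^c}=(s_a\otimes 1_{\{0\}})\times s_u$, which gives $A$ the degree $u$. This proves (3.3). In particular $\nu(a,1)=1$, so (3.2) also holds when $A\cup K=X$. Q.E.D.

The following classical theorem (see [15] and [16]) will supply the scale. *Let $S$ be a continuous, commutative and associative operation on $[0,1]$, with $S(a,0)=a$ and $S(a,1)=1$, such that $S(a,\cdot)$ is strictly increasing for every $a<1$. Then there is an increasing bijection $\varphi$ of $[0,1]$ such that $1-\varphi(S(a,b))=(1-\varphi(a))(1-\varphi(b))$.*

**Theorem 3.4.** After a rescaling, $S(a,b)=a+b-ab$, and $f\otimes 1_D=f|D$ whenever $D$ meets $D_f$.

**Proof:** By A1 and (3.2), $\nu(a,\cdot)$ is nondecreasing. By (3.3), $\nu(0,b)=b$, $\nu(a,a)=0$, and $S(a,\cdot)$ is injective for $a<1$. Since $b\le S(a,b)$, we also have $\nu(a,b)\le b$.

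Take a consonant $f$ giving degrees $a\le b\le c$, with $b<1$, to sets $K\subset K'\subset A$. We can exclude $K$ and then $K'$, since $\nu(a,b)<1$. By A2, this is the same as excluding $K'$ at once. Thus

$$\nu\big(\nu(a,b),\nu(a,c)\big)=\nu(b,c). \tag{3.4}$$

We claim that $\nu(a,b)>0$ when $a<b$. Suppose instead that $\nu(a,b)=0$. Then $b<1$, and (3.4) gives $\nu(a,c)=\nu(b,c)$ for all $c\ge b$. So for every $u<1$, the function $\nu(a,\cdot)$ takes the value $u$ at both $S(a,u)$ and $S(b,u)$. These points differ, because $S(u,\cdot)$ is injective. By monotonicity, $\nu(a,\cdot)$ equals $u$ on an interval of positive length. We have found uncountably many disjoint intervals in $[0,1]$, which is impossible.

If $a\le b<c$ and $\nu(a,b)=\nu(a,c)$, then (3.4) gives $\nu(b,c)=0$, contrary to the claim. Hence $\nu(a,\cdot)$ is strictly increasing. By (3.3), it is a bijection from $[a,1]$ to $[0,1]$ with inverse $S(a,\cdot)$. So $S(a,\cdot)$ is strictly increasing and continuous for $a<1$. Being monotone and separately continuous, $S$ is continuous.

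Rescale by the function $\varphi$ of the classical theorem. Then $S(a,b)=a+b-ab$, so $1-\nu(a,b)=(1-b)/(1-a)$, and (3.2) becomes (2.2). Q.E.D.

We adopt this scale. The whole rule can now be recovered from products.

**Lemma 3.5.** Let $f,g\in V(X)$ have cores that meet, and let $\Delta$ be the diagonal of $X\times X$. Then

$$1-(f\otimes g)(B)=\frac{1-(f\times g)\big(\Delta^c\cup(B\times X)\big)}{1-(f\times g)(\Delta^c)}.$$

**Proof:** If $x\in D_f\cap D_g$, then by (3.1) the complement of $\{(x,x)\}$ has degree less than one under $f\times g$. So the denominator is positive.

Extend $f$ along the first coordinate and $g$ along the second. By Lemma 3.2, $h=g^\uparrow\otimes 1_\Delta$ satisfies $h(C)=g\{x\mid(x,x)\in C\}$. Its coarsening to the first coordinate is therefore $g$. By A2 and A3, $(f\times g)\otimes 1_\Delta=f^\uparrow\otimes h$ coarsens to $f\otimes g$ on the first coordinate. Now apply Theorem 3.4. Q.E.D.

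## IV. The Conjunction of Independent Beliefs

We next determine $T$. It is easier to work with doubts, which multiply under $S$. Put

$$U(\alpha,\beta)=1-T(1-\alpha,1-\beta).$$

Then $U$ is commutative, associative and nondecreasing, and $U(\alpha,0)=\alpha$. In particular, $U(\alpha,\beta)\ge\max(\alpha,\beta)$.

**Lemma 4.1.** Let $f\in V(X)$ and $C=(C^0\times\{0\})\cup(C^1\times\{1\})$. Put $\tau=1-t$, $\xi=1-f(C^1)$ and $\eta=1-f(C^0\cap C^1)$. Then

$$1-(f\times s_t)(C)=\eta\,U(\tau,\xi/\eta), \tag{4.1}$$

where the right side means zero if $\eta=0$.

**Proof:** The relation with $\Gamma(1)=\{1\}$ and $\Gamma(0)=\{0,1\}$ projects $s_t$ to itself. By Lemma 3.1 we may therefore replace $C^0$ by $C^0\cap C^1$, and so assume $C^0\subseteq C^1$. If $\eta=0$, then $C$ has degree one by monotonicity. If $C^1=X$, then $\xi=0$, and the doubt of $C$ is $\eta\tau$ by (3.1).

Otherwise let $\Lambda$ be the chain relation for $C^0\subseteq C^1$. By Lemma 3.1, the degree of $C$ is the degree of $\{(2,0),(2,1),(1,1)\}$ under $\Lambda f\times s_t$. So it depends only on $\xi$, $\eta$ and $t$, and we may compute it in any example having these values.

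Take $f=s_{1-\eta}\times s_{1-\xi/\eta}$. Let $C^0$ say that the first coordinate is 1, and let $C^1$ say that the first or the second is 1. These sets have doubts $\eta$ and $\xi$. The set $C$ says "first, or both second and third." By (3.1), its doubt is $\eta\,U(\xi/\eta,\tau)$. Q.E.D.

A nested pair of propositions can also be built with a conjunction. Take $f=s_{1-\xi}\times s_{1-\omega}$. Let $C^1$ say that the first coordinate is 1, and let $C^0$ say that both are 1. Now $C$ says "first, and either second or third," and by (3.1) its doubt is $U(\xi,\tau\omega)$. Comparing with (4.1), we obtain

$$U(\xi,\tau\omega)=\eta\,U(\tau,\xi/\eta)\quad\text{whenever }\eta=U(\xi,\omega)>0. \tag{4.2}$$

This equation is the source of the three cases.

**Theorem 4.2.** The operation $U$ has one of the following forms.

(i) $U(\alpha,\beta)^p=\alpha^p+\beta^p-\alpha^p\beta^p$ for some $p>0$.

(ii) $U(\alpha,\beta)=\max(\alpha,\beta)$.

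(iii) $U(\alpha,\beta)=1$ whenever $\alpha,\beta>0$.

**Proof:** Suppose $U(\xi,\omega)=1$ for some $\xi,\omega<1$. Then (4.2) says that $U(\xi,\tau\omega)=U(\xi,\tau)$ for all $\tau$. Hence $U(\xi,\omega^n)=1$ for every $n$, and so $U(\xi,\alpha)=1$ for every $\alpha>0$. Repeating this argument for the pair $(\alpha,\xi)$, where $0<\alpha<1$, gives (iii). For the rest of the proof we assume that $U(\xi,\omega)<1$ whenever $\xi,\omega<1$.

*Continuity.* By (4.2), $\tau U(\xi,\omega)\le U(\xi,\tau\omega)\le U(\xi,\omega)$. So $U(\xi,\cdot)$ is continuous on $(0,1]$. Let $j$ be its limit at zero, and suppose $j>\xi$. By (4.2) and monotonicity,

$$U(1/2,\xi/j)\ge\frac{U(\xi,\omega/2)}{U(\xi,\omega)}\longrightarrow 1\quad\text{as }\omega\to 0,$$

contrary to our assumption. Thus $U(\xi,\cdot)$ is continuous on $[0,1]$, and it takes every value in $[\xi,1]$.

*A limit near zero.* Let $0<\varepsilon\le 1$ and $0\le\alpha\le 1$. Choose $\omega$ with $U(\varepsilon\alpha,\omega)=\varepsilon$. Necessarily $\omega\le\varepsilon$, so (4.2) gives, for all $\beta\in[0,1]$,

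$$\varepsilon U(\alpha,\beta)=U(\varepsilon\alpha,\beta\omega)\le U(\varepsilon\alpha,\varepsilon\beta). \tag{4.3}$$

For arbitrary $\alpha,\beta\ge 0$ and sufficiently small $\varepsilon$, put $U_\varepsilon(\alpha,\beta)=U(\varepsilon\alpha,\varepsilon\beta)/\varepsilon$. By (4.3), this quantity can only grow as $\varepsilon$ decreases. We show that it stays bounded.

Choose $\tau>0$ with $U(\tau,1/4)=1/2$. Let $\omega_n$ be the largest solution of $U(2^{-n-2},\omega)=2^{-n}$, and put $\delta_n=\tau\omega_n$. Then $0<\delta_n\le 2^{-n}$, and (4.2) gives $U(2^{-n-2},\delta_n)=2^{-n-1}$. By associativity,

$$U\big(2^{-n-2},U(\delta_n,\delta_{n-1})\big)=U(2^{-n-1},\delta_{n-1})=2^{-n}.$$

The maximality of $\omega_n$ now gives $U(\delta_n,\delta_{n-1})\le\delta_n/\tau$. Since $\delta_n\to 0$, we have $\delta_n\le\delta_{n-1}$ for infinitely many $n$. For these $n$, $U(\delta_n,\delta_n)\le\delta_n/\tau$. It follows that $U_\varepsilon(1,1)\le 1/\tau$ for every $\varepsilon$. Hence

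$$\alpha\boxplus\beta=\lim_{\varepsilon\to 0}U_\varepsilon(\alpha,\beta)$$

exists, and it lies between $\max(\alpha,\beta)$ and $\max(\alpha,\beta)/\tau$.

*Identifying the limit.* The operation $\boxplus$ is commutative, nondecreasing and homogeneous of degree one, and zero is its identity. Suppose $\alpha_k\to\alpha>0$, $\beta_k\to\beta>0$ and $\varepsilon_k\to 0$. Then

$$U_{\varepsilon_k}(\alpha_k,\beta_k)\to\alpha\boxplus\beta, \tag{4.4}$$

because for each small $\gamma>0$ the pair $(\alpha_k,\beta_k)$ eventually lies between $(1-\gamma)(\alpha,\beta)$ and $(1+\gamma)(\alpha,\beta)$. So associativity passes from $U_\varepsilon$ to $\boxplus$.

We now follow Bohnenblust[17]. Let $c_n$ be the $\boxplus$-sum of $n$ ones. This sequence is nondecreasing, and $c_{mn}=c_mc_n$. Comparing powers of $n$ with powers of 2 gives $c_n=n^r$ for some $r\ge 0$. If $r=0$, then $\alpha\boxplus\alpha=\alpha$, and $\boxplus$ is the maximum. If $r>0$, put $p=1/r$. The identity $c_m\boxplus c_n=c_{m+n}$ and homogeneity give

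$$(\alpha\boxplus\beta)^p=\alpha^p+\beta^p$$

when $\alpha^p$ and $\beta^p$ are rational. Monotonicity extends this to all $\alpha,\beta$. In either case $\boxplus$ is continuous, so by monotonicity (4.4) also holds when $\alpha$ or $\beta$ is zero.

*Recovering $U$.* Fix $\alpha\in[0,1)$ and $\beta\in[0,1]$. Write the number $\omega$ used in (4.3) as $\varepsilon\sigma_\varepsilon$, where $0\le\sigma_\varepsilon\le 1$. Then

$$U_\varepsilon(\alpha,\sigma_\varepsilon)=1,\qquad U_\varepsilon(\alpha,\beta\sigma_\varepsilon)=U(\alpha,\beta).$$

Let $\varepsilon\to 0$ along a sequence for which $\sigma_\varepsilon$ has a limit $\sigma$. We obtain $\alpha\boxplus\sigma=1$ and $U(\alpha,\beta)=\alpha\boxplus(\beta\sigma)$. If $\boxplus$ is the maximum, then $\sigma=1$, and (ii) follows. Otherwise $\sigma^p=1-\alpha^p$, and (i) follows. Both formulas are trivially true for $\alpha=1$. Q.E.D.

In case (i) we rescale once more, raising every doubt to the power $p$. This preserves Theorem 3.4 and its consequences, and it makes $p=1$. The three cases are then

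$$\text{(i) } T(a,b)=ab,\qquad \text{(ii) } T(a,b)=\min(a,b),\qquad \text{(iii) } T(a,b)=0\text{ for all }a,b<1. \tag{4.5}$$

## V. Classifying the Calculi

Nothing so far has required masses to be nonnegative. That requirement will come from the next theorem, which does not depend on the axioms.

**Theorem 5.1.** Let $m$ be a real function on the nonempty subsets of a frame $X$, with at least one negative value. Then there are $n\ge 1$ and $C\subseteq X^n$ such that

$$\sum_{A_1\times\dots\times A_n\subseteq C}m(A_1)\cdots m(A_n)<0. \tag{5.1}$$

**Proof:** Let $\mathcal F$ be the family of sets on which $m$ is nonzero. The *type* of a sequence $A_1,\dots,A_n$ from $\mathcal F$ is the vector $k=(k_A)_{A\in\mathcal F}$ that counts the occurrences of each set. The sequences of type $k$ have total mass

$$M(k)=n!\prod_{A\in\mathcal F}\frac{m(A)^{k_A}}{k_A!}.$$

We will choose $C$ so that a single negative type dominates the sum.

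Put $L=3|\mathcal F|$, let $h(A)$ be the number of members of $\mathcal F$ containing $A$, and put

$$\lambda_A=c\,|m(A)|\,L^{h(A)}.$$

Choose $c>0$ so that the largest $\lambda_A$ among sets of negative mass is 1, and let $A_0$ be a set of negative mass attaining it. Define $k^*_{A_0}=1$, $k^*_A=0$ for the other sets of negative mass, and $k^*_A=\lfloor\lambda_A\rfloor$ for sets of positive mass. Let $n=\sum_A k^*_A$. Then $M(k^*)<0$. Also, for every $A$, the number $k^*_A$ maximizes $\lambda_A^j/j!$ over the integers $j\ge 0$.

For $B\in\mathcal F$, put $N_B(k)=\sum_{A\subseteq B}k_A$. Define

$$C=\{x\in X^n\mid\text{for each }B\in\mathcal F,\text{ at least }N_B(k^*)\text{ coordinates of }x\text{ lie in }B\}.$$

Over a box $A_1\times\dots\times A_n$ of type $k$, the least number of coordinates lying in $B$ is $N_B(k)$. So the box lies in $C$ exactly when all the integers $e_B=N_B(k)-N_B(k^*)$ are nonnegative. The vector $e$ determines $k$, by induction on the size of the sets.

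The maximizing property of $k^*$ gives $\prod_A\lambda_A^{k_A}/k_A!\le\prod_A\lambda_A^{k^*_A}/k^*_A!$. Since $\sum_A k_Ah(A)=\sum_B N_B(k)$, and both types have length $n$, this says that

$$|M(k)|\le|M(k^*)|\,L^{-\sum_B e_B}.$$

The types other than $k^*$ therefore contribute to (5.1) at most

$$|M(k^*)|\left((1-1/L)^{-|\mathcal F|}-1\right)\le|M(k^*)|/2$$

in absolute value. Q.E.D.

For example, let $X$ have three elements, and give degree zero to each singleton and $1/2$ to each pair. This lower probability is 2-monotone, but it puts mass $-1/2$ on $X$. For $n=10$ and the proposition "no element occurs more than seven times," the sum in (5.1) is $(3\cdot 4200-16800)/2^{10}<0$.

We can now prove the main result.

**Theorem 5.2.** Every calculus can be rescaled to have exactly one of the following forms.

(i) Its assessments are belief functions, they include all belief functions with positive mass on the whole frame, and $\otimes$ is Dempster's rule.

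(ii) Its assessments are precisely the consonant ones, and $\otimes$ is Spohn's rule.

(iii) The rule $\otimes$ is the pointwise rule.

In case (i) the rescaling is unique. In the other cases it is unique up to raising all doubts to a common positive power.

**Proof:** We take the cases of (4.5) in turn, after one general observation. Let $s=s^A_t$ with $t<1$. This is a vacuous extension of $s_t$, so Lemmas 3.1, 3.5 and 4.1 give

$$1-(f\otimes s)(B)=H(B)/H(\emptyset), \tag{5.2}$$

where $H(B)$ is the right side of (4.1) with $\tau=1-t$, $\xi=1-f(B\cup A^c)$ and $\eta=1-f(B)$. Call an assessment *separable* if it is a combination of simple support functions with degrees less than one. The vacuous assessment counts as separable.

*Case (i).* Here (4.1) is linear:

$$(f\times s_t)(C)=t\,f(C^1)+(1-t)\,f(C^0\cap C^1). \tag{5.3}$$

For nonempty $B$, let $q_f(B)=\sum_{E\supseteq B}m_f(E)$. Since $f(X)=1$, the assessment $f$ is determined by any positive multiple of $q_f$. Note also that $q_f(X)\ne 0$ implies $D_f=X$, because by (2.1) all the masses lie on subsets of the core.

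In (5.2), we have $1-H(B)=t\,f(B\cup A^c)+(1-t)f(B)$. The masses of this set function are obtained by moving the fraction $t$ of each $m_f(E)$ to $E\cap A$. Formula (5.2) removes the mass on $\emptyset$ and normalizes the rest. Hence

$$q_{f\otimes g}\propto q_fq_g \tag{5.4}$$

when $g=s$. Here $\propto$ means equality up to a positive factor, and $q_s(B)$ is 1 for $B\subseteq A$ and $1-t$ otherwise. By induction, every separable $u$ has $q_u>0$ and core $X$, and (5.4) holds for $g=u$.

Next let $g\in V(X)$ have $q_g>0$. The indicators of the conditions $B\subseteq A$, for nonempty $A$, form a basis for the real functions of nonempty $B$. Expanding $\log q_g$ in this basis, we find numbers $w_A>0$, indexed by the nonempty proper subsets, such that

$$q_g(B)\propto\prod_{A\not\supseteq B}w_A.$$

Every such expression with all $w_A\le 1$ comes from a separable assessment. Let $u$ be the separable assessment with the numbers $\min(1,1/w_A)$. Then $u'=g\otimes u$ is separable, by (5.4). Associativity gives $(f\otimes g)\otimes u=f\otimes u'$, so $q_{f\otimes g}q_u\propto q_fq_gq_u$. Cancelling $q_u$ proves (5.4) for $g$.

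Apply this to $f^\uparrow$ and $g^\uparrow$ on $X\times Y$. Vacuous extension moves masses to cylinders, and so preserves the positivity of $q$. We obtain

$$(f\times g)(C)=\sum_{A\times B\subseteq C}m_f(A)m_g(B) \tag{5.5}$$

whenever $q_g>0$, since both sides have total mass one and proportional functions $q$.

For arbitrary $g\in V(Y)$, project $g\times s_t$ to $Y$ by $\Gamma(y,1)=\{y\}$ and $\Gamma(y,0)=Y$. By (3.1), the result is $g_t=t\,g+(1-t)1_Y$. For small $t>0$ we have $q_{g_t}=t\,q_g+1-t>0$, so (5.5) holds for $g_t$. It also holds for $1_Y$. By Lemma 3.1 and (5.3),

$$f\times g_t=t\,(f\times g)+(1-t)(f\times 1_Y).$$

The right side of (5.5) is linear in $g$. Therefore (5.5) holds for $g$.

It follows that the sums in (5.1), with $m=m_f$, are degrees of belief under the $n$-fold product of $f$ with itself. They cannot be negative. By Theorem 5.1, every $f$ in the calculus is a belief function.

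A box $E\times F$ lies in $\Delta^c\cup(B\times X)$ exactly when $E\cap F\subseteq B$. So (5.5) and Lemma 3.5 show that $\otimes$ is Dempster's rule.

Finally, let $m$ be the mass function of a belief function on $X$ with $m(X)>0$. On the frame $\{(A,x)\mid m(A)>0,\ x\in A\}$, take for each $A\ne X$ of positive mass a simple support function focused on $\{A\}\times A$, with degree $m(A)/(m(A)+m(X))$. These foci are disjoint. Combining the functions and coarsening to $X$ produces $m$. So this belief function belongs to $V(X)$.

*Case (ii).* Write $d=1-f$. Now (4.1) says that the doubt of $C$ under $f\times s_t$ is $\max(d(C^1),\tau\,d(C^0\cap C^1))$. Fix $t=\tau=1/2$, and put $r=s_t\times s_t$. By this formula, $r$ is consonant, with contour $\tau^j$ at a point having $j$ zero coordinates. Let $\Gamma$ relate each point of $\{0,1\}^2$ to all points with the same number of zeros. Then $\Gamma r=r$.

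Given $A,B\subseteq X$, let $C\subseteq X\times\{0,1\}^2$ have the sections $X$, $A$, $B$ and $A\cap B$ over $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ respectively. Applying the formula twice shows that the doubt of $C$ under $f\times r$ is

$$\max\big(\tau d(A),\ \tau d(B),\ \tau^2d(A\cap B)\big).$$

By Lemma 3.1 and $\Gamma r=r$, this doubt is unchanged if both middle sections are replaced by $A\cap B$. So it equals $\tau d(A\cap B)$. Since $\tau^2<\tau$, we conclude that $d(A\cap B)=\max(d(A),d(B))$. Thus every assessment in the calculus is consonant.

In particular $f\times g$ is consonant, and by (3.1) its contour is $\pi_f(x)\pi_g(y)$. Taking $B=X-\{x\}$ in Lemma 3.5 gives Spohn's rule.

*Case (iii).* We first prove that, when $g$ has core $X$,

$$\kappa_{f\otimes g}=\kappa_f+\kappa_{g|D_f}. \tag{5.6}$$

In (5.2), $H(B)$ is now $\tau(1-f(B))$ if $A\cap D_f\subseteq B$, and $1-f(B)$ otherwise. Taking logarithms gives (5.6) for $g=s$. In particular, combining with $s$ does not change the core. By induction, (5.6) holds for every separable $u$. Such a $u$ has core $X$, and on proper subsets its weights have the form

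$$\kappa_u(B)=\sum_{\emptyset\ne A\subseteq B}\gamma_A,$$

where the $\gamma_A$ can be any nonnegative real numbers.

If $g$ has core $X$, then Möbius inversion expresses $\kappa_g$ in the same form, with real coefficients $\gamma_A$. Let $u$ be separable with coefficients $\max(0,-\gamma_A)$. Then $u'=g\otimes u$ is separable, and $\kappa_{u'}=\kappa_g+\kappa_u$. The equation $(f\otimes g)\otimes u=f\otimes u'$ shows that $f\otimes g$ has core $D_f$, and that

$$\kappa_{f\otimes g}+\kappa_{u|D_f}=\kappa_f+\kappa_{g|D_f}+\kappa_{u|D_f}.$$

On sets not containing $D_f$, all these terms are finite, and we can cancel. On the other sets, both sides of (5.6) are infinite. This proves (5.6).

For general $g$, let $g'=\Gamma g$, where $\Gamma(x)=\{x\}\cup D_g^c$. Then $g'$ agrees with $g$ on the supersets of $D_g^c$, and it vanishes on other sets. Its core is $X$, and $g=1_{D_g}\otimes g'$ by Theorem 3.4. With $D=D_f\cap D_g$, we therefore have

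$$f\otimes g=(f\otimes 1_{D_g})\otimes g'=(f|D)\otimes g'.$$

Since $g'|D=g|D$, formula (5.6) gives (2.3).

*Uniqueness.* Under each of the three rules, doubts multiply under $S$. So two rescalings of the required kind differ, on doubts, by an increasing multiplicative bijection of $[0,1]$. Such a bijection is a positive power. It preserves each of the three classes in Theorem 4.2, so the cases exclude one another. In the first class it changes $p$ unless it is the identity. Q.E.D.

An assessment is *superadditive* if $f(A\cup B)\ge f(A)+f(B)$ for disjoint $A$ and $B$. For calculi of superadditive assessments that include the probability measures, neither the rule nor the scale is open to choice.

**Theorem 5.3.** Suppose a calculus contains all probability measures, and all its assessments are superadditive. Then its assessments are precisely the belief functions, and $\otimes$ is Dempster's rule.

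**Proof:** Every belief function on $X$ is a projection of a probability measure on the nonempty subsets of $X$. So the calculus contains all belief functions.

Case (ii) of Theorem 5.2 is impossible, because the uniform probability on two points is not consonant on any scale. In case (iii), combining $s_a^A$ with $s_a^{A^c}$ gives degree $a$ to both $A$ and $A^c$, on any scale. For $a=2/3$ this violates superadditivity. So case (i) holds, with some rescaling $\varphi$.

Let $a,b\ge 0$ and $a+b<1$. The probability measure with point masses $a$, $b$ and $1-a-b$ rescales to a belief function. Hence

$$\varphi(a)+\varphi(b)\le\varphi(a+b)<1.$$

On a frame of three points, the rescaled calculus therefore contains the belief function with masses $\varphi(a)$ and $\varphi(b)$ on two singletons and the remaining mass on the frame. On the original scale this assessment is superadditive, which gives $\varphi(a+b)\le\varphi(a)+\varphi(b)$. So the increasing bijection $\varphi$ is additive, and it must be the identity. Q.E.D.

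Thus no rule satisfying A2 and A3 exists on the class of all lower envelopes of probability measures, or on the class of all $k$-monotone capacities for any finite $k\ge 2$. On the class of all belief functions, Dempster's rule is the only one.

## VI. Conclusion

Local computation was introduced as a way of carrying out a rule of combination that had been chosen on other grounds. Theorem 5.2 shows that it also comes close to determining the rule. The three possibilities belong to one family. The formula in Theorem 4.2(i) gives the Dempster–Shafer calculus for every finite $p$. It tends to Spohn's conjunction as $p\to\infty$, and to the pointwise conjunction as $p\to 0$.

Associativity and locality are both needed. Yager's rule[21], which moves conflicting mass to the whole frame, satisfies all the axioms except associativity. For an example on the other side, square the masses of two belief functions, apply Dempster's rule, and take square roots, normalizing at each stage. This rule satisfies all the axioms except the second equation of A3.

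The theorem concerns messages that carry one number for each proposition, and normalized rules that accept any evidence short of flat contradiction. It does not apply to richer messages, such as the convex sets of probabilities propagated by Cano, Delgado and Moral[22]. Nor does it conflict with the method of Chrisman[23], which propagates observations through a given decomposable 2-monotone lower probability and needs no general rule of combination. A numerical theory of evidence that differs from the three found here must either give up one of our assumptions or send more than degrees of belief from one processor to the next.
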